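# Causal Power Filtering: Dimension-Free Training and Test Errors for Low-Rank Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that fits a linear head on frozen features must compress the tasks it has seen. The guarantees of Peng et al. (2025) for continual SVD truncation depend on an eigenvalue ratio and on the sum of all past truncation errors. Frequent Directions replaces these by the sum of the tail eigenvalues, which grows with the dimension when the spectrum decays slowly.

We give a one-pass learner whose training and test errors are governed by the $\ell_p$ norm of the tail eigenvalues, for any fixed $p$. It stores $O(p^2k)$ vectors, tolerates $k$ arbitrarily large eigenvalues, and accepts the tasks in any order. Neither the memory nor the error carries a logarithm of the dimension, the condition number, or the number of tasks. For every polynomially decaying spectrum, it attains the worst-case approximation error of offline rank-$k$ truncation up to a constant.

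## 1 Introduction

In *continual learning* (CL), tasks arrive one at a time and old samples cannot be revisited. One successful approach freezes a pre-trained network, lifts its output to a high dimension, and fits a linear classifier by least squares. The lifted covariance is too large to store, so LoRanPAC (Peng et al., 2025) keeps $k$ SVD factors and truncates again after each task. Its authors bound both the training and the test error of this procedure.

Their bounds can be far from what is possible offline. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the unnormalized covariance of all features. A single offline truncation has approximation error governed by $\mu_{k+1}$. Continual truncation can lose a factor of order $t^3$ after $t$ tasks (Section 2). The best general one-pass guarantees for regression that we know of are governed by

$$\beta_k=\frac1k\sum_{j>k}\mu_j .$$

If $\mu_j=j^{-\alpha}$ for $j\le n$, with $\alpha<1$ and $n\gg k$, this exceeds $\mu_{k+1}$ by a factor of order $(n/k)^{1-\alpha}$.

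We replace $\beta_k$ by $(\frac1k\sum_{j>k}\mu_j^p)^{1/p}$. Quantities of this form arise in randomized power iteration, which reads the data repeatedly. Our method, *Causal Power Filtering* (CPF), reads them once. Our contributions are as follows.

- We construct a rank-$k$ summary of the samples using $O(p^2k)$ stored vectors and no knowledge of the spectrum (Section 3, Theorem 1).
- We bound its training and test errors with no eigenvalue ratio and no accumulation over tasks (Theorems 2 and 3). This improves Theorems 1 and 2 of Peng et al.
- We obtain the offline rate $k^{-\alpha}$ for every $\alpha>0$. We also solve ridge regression in one pass with memory that can be far below the statistical dimension (Corollaries 1 and 2).

## 2 Technical Background

**Problem Setting.** Task $i$ provides features $H_i\in\mathbb R^{E\times m_i}$ and labels $Y_i$. After $t$ tasks there are $M_t$ samples and $c_t$ classes. The concatenated data are $H_{1:t}\in\mathbb R^{E\times M_t}$ and $Y_{1:t}\in\mathbb R^{c_t\times M_t}$, with old labels padded by zeros. Put $G_t=H_{1:t}H_{1:t}^\top$.

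The features and their order are arbitrary, but they do not depend on the learner's random choices. Arithmetic is exact. We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, taken to be zero beyond the dimension, and $\|\cdot\|$ for the spectral norm.

**Continual Truncation and Its Guarantees.** LoRanPAC keeps the top $k_i$ SVD factors $\widetilde U_i,\widetilde\Sigma_i$ of $B_i=[\widetilde U_{i-1}\widetilde\Sigma_{i-1},H_i]$. It outputs $\widetilde W_t=Y_{1:t}H_{1:t}^\top\widetilde U_t\widetilde\Sigma_t^{-2}\widetilde U_t^\top$. We take $k_i\le k_t=k$ and define

$$a_t=\sum_{i\le t}\mu_{k_i+1}(B_iB_i^\top),\qquad 
\gamma_t=\frac{\mu_k(B_tB_t^\top)}{\max_{i<t}\mu_{k_i+1}(B_iB_i^\top)},$$

$$b_t=a_t+a_{t-1}\Big(\frac{t-1}{\gamma_t}+\frac{(t-1)^2}{\gamma_t^2}\Big).$$

Suppose $Y_{1:t}=W^*H_{1:t}+\mathcal E$. Let a test sample satisfy $y=W^*h+\epsilon$, and put $\Lambda=\mathbb E[hh^\top]$ and $\chi_t=\|\Lambda-G_t/M_t\|$. Omitting further nonnegative terms that involve $\gamma_t$, the bounds of Peng et al. on the training and test mean squared error (MSE) are

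$$4\|W^*\|_F^2\frac{b_t}{M_t}+2\|\mathcal E\|^2\frac{M_t-k}{M_t},\tag{1}$$

$$4\|W^*\|_F^2\Big(\chi_t+\frac{b_t}{M_t}\Big)+4k\|\mathcal E\|^2\Big(\frac1{M_t}+\frac{\chi_t}{\mu_k(B_tB_t^\top)}\Big)+2\,\mathbb E\|\epsilon\|^2.\tag{2}$$

**The Cubic Growth Is Attained.** Let $k_i=k\ge2$ and $t\ge3$. Let $v$ and the columns of $U_1,\dots,U_{t-1}\in\mathbb R^{E\times k}$ be jointly orthonormal, and set

$$H_i=[\sqrt2\,U_i,\ v]\quad(i<t),\qquad H_t=\sqrt3\,v,\qquad W^*=v^\top,\qquad \mathcal E=0.\tag{3}$$

The direction $v$ is discarded in each of the first $t-1$ tasks and is then kept with eigenvalue $3$. Since $G_tv=(t+2)v$, we get $\widetilde W_t=\frac{t+2}3v^\top$. The total squared training error is $(t+2)(t-1)^2/9$, although $\mu_{k+1}(G_t)=2$. A better dependence on $t$ therefore requires a different algorithm.

## 3 CPF: Continual Learning via Causal Power Filters

The inputs are a rank $k$, a power of two $p\ge2$, and an accuracy $\eta\in(0,\frac12]$.

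**Offline Formulation.** We seek a matrix $\Phi_t$ with $M_t$ rows and at most $k$ columns, and a number $\rho_t$, such that $\bar H_t=H_{1:t}\Phi_t$ satisfies

$$\|\Phi_t\|\le1,\qquad G_t-\bar H_t\bar H_t^\top\preceq\eta\,(\bar H_t\bar H_t^\top+\rho_tI).\tag{4}$$

With $\bar Y_t=Y_{1:t}\Phi_t$ and any positive $\rho\ge\rho_t$, the classifier is

$$\widehat W_t=\bar Y_t\bar H_t^\top(\bar H_t\bar H_t^\top+\rho I)^{-1}.\tag{5}$$

The matrix $\Phi_t$ is never stored. Whenever the algorithm forms a linear combination of feature columns, it forms the same combination of their labels. All decisions use features only, so we suppress the labels below.

**The Causal Filter.** Consider a sequence of blocks $A=[A_1,\dots,A_n]$. Let $L$ be the block lower triangular matrix with blocks $A_i^\top A_j$ for $i>j$ and $\frac12A_i^\top A_i$ on the diagonal. Thus $L+L^\top=A^\top A$. For $\theta>0$ define

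$$T=L(\theta I+L)^{-1},\qquad F=T^{p/2}.\tag{6}$$

A *filter* of scale $\theta$ and width $\ell$ maintains $X=AF\Omega$, where $\Omega$ has $\ell$ columns of independent $\mathcal N(0,1/\ell)$ entries. It stores $X,Z_1,\dots,Z_{p/2}\in\mathbb R^{E\times\ell}$, initially zero. On receiving $A_i$, it draws the corresponding rows $x$ of $\Omega$ and performs, for $r=1,\dots,p/2$,

$$R\leftarrow(\theta I+\tfrac12A_i^\top A_i)^{-1}(\theta x-A_i^\top Z_r),\qquad Z_r\leftarrow Z_r+A_iR,\qquad x\leftarrow x-R.$$

Each step is forward substitution for $I-T=\theta(\theta I+L)^{-1}$. The final $x$ is therefore block $i$ of $F\Omega$. The filter sets $X\leftarrow X+A_ix$ and updates the running value of $\|F\Omega\|_F^2$.

Lemma 2 shows that $AF$ is close to $A$ and that small eigenvalues contribute to $\|F\|_F^2$ only through their $p$-th powers. The $k$ largest eigenvalues, however, contribute through their sum. The rest of the algorithm removes most of this sum from the stream before the last filter sees it.

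**Continual Implementation.** We use two operations on a matrix $C$.

- $\mathrm{Trunc}(C)$ multiplies $C$ by its top $k$ right singular vectors, or by all of them if there are fewer. It returns the product and the error $\mu_{k+1}(CC^\top)$.
- $\mathrm{Split}(\mathcal V,C)$ chooses an orthogonal matrix $[Q_1,Q_2]$ such that $Q_2$ spans the null space of $P_{\mathcal V}C$, where $P_{\mathcal V}$ projects onto the subspace $\mathcal V$. It returns $(CQ_1,CQ_2)$. The first part has $\operatorname{rank}(P_{\mathcal V}C)\le\dim\mathcal V$ columns. The second is orthogonal to $\mathcal V$.

Let $c_0$ be the absolute constant of Lemma 4, and set

$$c_1=c_0+5,\quad c_2=200c_1^3,\quad J=\lceil\log_2k\rceil,\quad u=\Big\lceil\frac{k}{J+1}\Big\rceil,\quad k_j=\Big\lceil\frac k{2^j}\Big\rceil,\quad\kappa_j=k_j+u.$$

From here on $c_0,c_1,c_2$ denote these constants, and $c_t$ remains the number of classes. A *round* with threshold $\lambda>0$ has three components:

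- A *gate*, consisting of a subspace $\mathcal V$ and a matrix $S$.
- *Levels* $j=0,\dots,J$, with thresholds $\lambda_j=4^j\lambda$. Level $j$ has a subspace $\mathcal V_j$, a matrix $S_j$, and a filter $X_j$ of scale $\lambda_j/p$ and width $c_0\kappa_j$.
- An *output filter* $X_*$ of scale $\lambda/p$ and width $\lceil c_0c_2pk/\eta^2\rceil$.

Subspaces start at $\{0\}$, and $S,S_j$ start empty. Resetting a level restores its initial state and gives it fresh randomness.

> **Algorithm 1: One task within a round**
>
> 1. Set $A\leftarrow H_t$.
> 2. Set $(S,A)\leftarrow\mathrm{Split}(\mathcal V,[S,A])$.
> 3. For $j=J,J-1,\dots,0$:
>    - (a) Feed $A$ to the filter of level $j$.
>    - (b) If $\mu_{k_j}(X_jX_j^\top)>\lambda_j$, the level *fires*. Let $\mathcal X$ be the top-$k_j$ left singular space of $X_j$, and set $\mathcal V\leftarrow\mathcal V\oplus(\mathcal X\cap\mathcal V^\perp)$. If now $\dim\mathcal V>2k$, *abort*. Otherwise set $A\leftarrow[A,S_j,\dots,S_J]$, reset levels $j,\dots,J$, and go to step 2.
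>    - (c) While some unit $x\perp\mathcal V_j$ has $x^\top(X_jX_j^\top+\lambda_jI)^{-1}x\le1/(4c_1^2\lambda_j)$, add $x$ to $\mathcal V_j$.
>    - (d) Set $(S_j,A)\leftarrow\mathrm{Split}(\mathcal V_j,[S_j,A])$. The level *emits* this $A$.
> 4. Feed $A$ to the output filter. If its $\|F\Omega\|_F^2$ exceeds $2c_2pk$, *abort*.
> 5. Return $N=[S,S_0,\dots,S_J,\ X_*/\sqrt{1+\eta/6}\,]$.

> **Algorithm 2: CPF**
>
> Start with $\lambda=0$ and empty matrices $O,N$. For each task $t$:
>
> 1. If $\lambda>0$, run Algorithm 1. If it returns, replace $N$ by its output.
> 2. If $\lambda=0$ or Algorithm 1 aborted, set $(O,e)\leftarrow\mathrm{Trunc}([O,N,H_t])$ and $\lambda\leftarrow2\lambda+e$. Empty $N$ and start a new round.
> 3. Set $(\bar H_t,e')\leftarrow\mathrm{Trunc}([O,N])$ and $\rho_t\leftarrow13(\lambda+e')/\eta^2$.
> 4. Run the LoRanPAC recursion alongside, carrying labels. If $a_t/\eta<\rho_t$, use $\bar H_t=\widetilde U_t\widetilde\Sigma_t$ and $\rho_t=a_t/\eta$ instead.

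**Remark 1 (Why there are levels).** A filter whose output changes the gate has influenced its own future input, so it must be reset. Each reset lets some undetected mass through. The next level is wider and is reset less often, and it catches that mass. The ranks $k_j$ decrease geometrically, so the widths of all levels sum to $O(k)$.

**Remark 2 (Time).** For fixed $p,\eta$ and $k+m_t\le E$, one traversal of the levels costs $O((E+c_t)(k+m_t)^2\log(2k))$ operations. A round has at most $8k$ repeated traversals in total (Lemma 5).

## 4 Training and Test Errors without Accumulation

**Notations.** Write $\mu_j=\mu_j(G_t)$, and define

$$\xi_t=\max\Big\{\mu_{k+1},\ \Big(\frac1k\sum_{j>k}\mu_j^p\Big)^{1/p}\Big\},\qquad 
\delta_t=68\,k\,t^2\exp\Big(-\frac{k}{\log_2(4k)}\Big).$$

The quantity $\xi_t$ does not involve $\mu_1,\dots,\mu_k$. It is also unaffected by how the samples are ordered or divided into tasks. The failure probability $\delta_t$ stays small until $t$ is exponential in $k/\log k$.

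**Theorem 1.** There is an absolute constant $C>1$ such that the following holds with probability at least $1-\delta_t$. Up to task $t$, CPF stores $O(p^2\eta^{-2}k(E+c_t))$ numbers between tasks, and its summary satisfies (4) with

$$\rho_t\le\min\Big\{\frac{a_t}{\eta},\ \frac{Cp^2}{\eta^2}\,\xi_t\Big\}.\tag{7}$$

Neither $\Phi_t$ nor the event depends on the labels.

**Model Assumption.** We use the model $Y_{1:t}=W^*H_{1:t}+\mathcal E$ of Section 2. The next two theorems hold on the event of Theorem 1, simultaneously for all such decompositions and all positive $\rho\ge\rho_t$.

**Bounding the Training MSE.**

**Theorem 2.** The classifier (5) satisfies

$$\frac1{M_t}\|\widehat W_tH_{1:t}-Y_{1:t}\|_F^2+\frac{\rho}{M_t}\|\widehat W_t\|_F^2\le\frac{\rho}{M_t}\|W^*\|_F^2+\frac{\|\mathcal E\|_F^2}{(1-\eta)M_t}.$$

Take $\eta=\frac12$ and $\rho=\rho_t$, passing to the limit if $\rho_t=0$. Since $\rho_t\le2a_t$ and $\|\mathcal E\|_F^2\le c_t\|\mathcal E\|^2$, the right side is at most (1) whenever $c_t\le M_t-k$.

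The main gain comes from the second term in (7). On the stream (3), LoRanPAC has total squared error $\Theta(t^3)$, and both $a_t$ and $\beta_k$ are $\Theta(t)$. There $\xi_t\le2t^{1/p}$, so CPF has total squared error $O(p^2t^{1/p})$. On every stream, $\xi_t$ computed at rank $2k$ is at most $\beta_k$, because $\mu_{2k+1}\le\beta_k$.

**Bounding the Test MSE.**

**Theorem 3.** The classifier (5) satisfies

$$\mathbb E_{h,\epsilon}\|\widehat W_th-y\|^2\le\|W^*\|_F^2\Big(4\chi_t+\frac{3\rho}{M_t}\Big)+\|\mathcal E\Phi_t\|_F^2\Big(\frac3{M_t}+\frac{6\chi_t}{\mu_k+\rho}\Big)+2\,\mathbb E\|\epsilon\|^2,$$

where $\|\mathcal E\Phi_t\|_F^2\le\min\{\|\mathcal E\|_F^2,\ k\|\mathcal E\|^2\}$. If $\mathcal E$ has independent centered entries of variance $\nu^2$ and is independent of $\Phi_t$, then $\mathbb E_{\mathcal E}\|\mathcal E\Phi_t\|_F^2\le c_tk\nu^2$.

With $\eta=\frac12$ and $\rho=\rho_t$, this is never more than $\frac32$ times (2), since $B_tB_t^\top\preceq G_t$. The term $b_t$ is replaced by $O(\min\{a_t,p^2\xi_t\})$, and all terms involving $\gamma_t$ disappear.

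**Comparison with Offline Learning.**

**Corollary 1.** Suppose $\mu_j\le\mu j^{-\alpha}$ for all $j>k$, where $\alpha>0$. Take $\eta=\frac12$ and the smallest admissible $p\ge2/\alpha$. With probability at least $1-\delta_t$, CPF stores $O_\alpha(k(E+c_t))$ numbers and has $\rho_t=O_\alpha(\mu k^{-\alpha})$.

This rate cannot be improved by any classifier whose rows lie in a label-independent subspace of dimension $n=O(k)$, even one computed offline. Its training predictions lie in an $n$-dimensional subspace. By the Eckart–Young theorem, some $W^*$ of unit norm then has noiseless total squared error at least $\mu_{n+1}$. For $\mu_j=\mu j^{-\alpha}$ this is $\Omega_\alpha(\mu k^{-\alpha})$.

**Corollary 2.** For $\rho>0$ let $d_p(\rho)=\sum_j\min\{1,\mu_j/\rho\}^p$. Suppose $k\ge(Cp^2/\eta^2)^p\,d_p(\rho)$. With probability at least $1-\delta_t$, the classifier (5) minimizes $\|WH_{1:t}-Y_{1:t}\|_F^2+\rho\|W\|_F^2$ up to a factor $1/(1-\eta)$.

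The usual statistical dimension is within a factor of two of $d_1(\rho)$. For $\mu_j=j^{-\alpha}$ with $1/p<\alpha\le1$, it diverges with the rank of the data, while $d_p(\rho)$ stays bounded.

## 5 Related Work

**Low-Rank Continual Learning.** Our setting, our two error criteria, and the recurrence that justifies step 4 of Algorithm 2 come from Peng et al. (2025). Arockiaraj et al. (2026) bound a federated low-rank ridge classifier in terms of the error of its Gram sketch. Voss et al. (2026) add an exact diagonal to the truncated covariance and bound the remaining error by the accumulated discarded covariance. Theorem 1 controls the quality of the summary by the offline spectrum alone.

**Sketched Ridge Regression.** Frequent Directions (Ghashami et al., 2016) achieves covariance error $\beta_k$ with $2k$ vectors. The regression guarantees of Shi and Phillips (2021) and Dickens (2020) accordingly need regularization at least of that order. The random sketches of Avron et al. (2017) have size governed by the statistical dimension. These results correspond to $p=1$. Frequent Directions is deterministic and its error is purely additive, whereas CPF is randomized and (4) has a relative term.

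**Power Iteration and Streaming PCA.** Halko et al. (2011) obtain $\ell_p$ tails using several passes. Chang and Yang (2026) and Chenakkod and Dereziński (2026) run power iterations with a sketch of the data and inherit the error of that sketch.

The closest one-pass spectral result is due to Price and Xun (2024). They recover one eigenvector of an arbitrary stream when $\mu_1/\mu_2\gtrsim\log M_t\log E$, and they leave higher rank open. Our guarantee concerns rank $k$, assumes no gap, and has no such logarithms for fixed $p$.

**Borrowed Tools.** Lemma 1 is the classical triangular truncation bound of Matsaev and of Gohberg and Krein (1970), proved by Cotlar's doubling argument. Kong and Valiant (2017) use powers of a triangular Gram matrix to estimate spectra. Karnin and Liberty (2015) enlarge a subspace whenever a residual direction becomes heavy, which is the idea behind step 3(c).

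Renewing a sketch once its output has been used is due to Ben-Eliezer et al. (2020), and Woodruff and Zhou (2021) give a multi-scale version. Lemma 4(a) is a standard regularized embedding bound (Cohen et al., 2016).

## 6 Conclusion

For fixed $p$, a continual learner with $O(k)$ stored vectors can have training and test errors governed by the $\ell_p$ tail of the offline spectrum, in any task order. For polynomial spectra, the cost of learning continually is a constant factor. Our results are theoretical: the constants are large, and we have run no experiments and have not analyzed rounding errors. We do not claim that the dependence on $p$ or $\eta$ is optimal.

## A Overview of the Appendix

Appendix B analyzes one filter, Appendix C analyzes one round, and Appendix D proves the results of Section 4.

Throughout, $t$ is fixed, $G=G_t$, and $\xi=\xi_t$. We write $s_j$ for singular values and $\|\cdot\|_p$ for the Schatten norm. The function $\mathrm{top}_k(D)=\sum_{j\le k}\mu_j(D)$ is monotone and subadditive on positive semidefinite matrices. The *covariance* of a matrix $A$ means $AA^\top$.

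## B Auxiliary Lemmas

**Lemma 1.** Let $K$ be a Hermitian block matrix. Let $L$ consist of its strictly lower blocks and half its diagonal blocks. If $p\ge2$ is a power of two, then $\|L\|_p\le\frac p2\|K\|_p$.

*Proof.* Define the Hermitian matrix $K^\sharp$ by $K^\sharp_{ab}=-\mathrm i\,\mathrm{sgn}(a-b)K_{ab}$, so that $2L=K+\mathrm iK^\sharp$. It suffices to prove $\|K^\sharp\|_p\le(p-1)\|K\|_p$. This is clear for $p=2$.

Assume it for $p$, and put $V=KK^\sharp+K^\sharp K$. Let $D$ be the block diagonal of $K$. The matrix $(2L)^2=K^2-(K^\sharp)^2+\mathrm iV$ is block lower triangular with block diagonal $D^2$. Comparing blocks gives

$$(K^\sharp)^2=K^2-D^2+V^\sharp .$$

Normalize $\|K\|_{2p}=1$, so that $\|D\|_{2p}\le1$. By Hölder's inequality, $z=\|K^\sharp\|_{2p}$ satisfies $z^2\le2+2(p-1)z$. Hence $z\le2p-1$. ∎

**Lemma 2.** The matrix $F$ in (6) satisfies

$$\|F\|\le1,\qquad\|A(I-F)\|^2\le p\theta/2 .$$

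Suppose also that $AA^\top\preceq G$ and $\theta\ge p\xi$. Let $A_-$ be $A$ without its last block. Then

$$\|F\|_F^2\le10k+4\,\mathrm{top}_k(A_-A_-^\top)/\theta .$$

*Proof.* Since $x^\top Lx=\frac12\|Ax\|^2\ge0$, we have $\|(\theta I+L)^{-1}\|\le1/\theta$. For a vector $x$ put $r=(I-T)x$. Then $Tx=Lr/\theta$, so

$$\langle r,Tx\rangle=\frac{\|Ar\|^2}{2\theta},\qquad \|x\|^2=\|Tx\|^2+\|r\|^2+\frac{\|Ar\|^2}{\theta}.\tag{8}$$

Thus $\|T\|\le1$. With $q=p/2$, Cauchy–Schwarz and (8) give

$$\|A(I-F)x\|^2\le q\sum_{j=0}^{q-1}\|A(I-T)T^jx\|^2\le q\theta\sum_{j=0}^{q-1}\big(\|T^jx\|^2-\|T^{j+1}x\|^2\big)\le q\theta\|x\|^2 .$$

For the last claim, let $P$ project onto the top $k$ eigenvectors of $AA^\top$. Build $L_1,T_1$ from $PA$ and $L_0$ from $(I-P)A$. Then $L=L_0+L_1$.

Summing the first identity in (8), for $T_1$, over an orthonormal basis gives $\|T_1\|_F^2\le\operatorname{tr}T_1$. The diagonal blocks of $T_1$ are $K_i(2\theta I+K_i)^{-1}$, where $K_i=A_i^\top PA_i$ has rank at most $k$. Each has trace at most $\min\{k,\operatorname{tr}K_i/(2\theta)\}$. Using the bound $k$ for the last block only,

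$$\|T_1\|_F^2\le k+\mathrm{top}_k(A_-A_-^\top)/(2\theta).$$

Next, $T-T_1=\theta(\theta I+L_1)^{-1}L_0(\theta I+L)^{-1}$. By Lemma 1,

$$\|T-T_1\|_p\le\frac{\|L_0\|_p}{\theta}\le\frac{p\,k^{1/p}\xi}{2\theta}\le\frac{k^{1/p}}2 .$$

By Weyl's inequality, both $s_{2j-1}(T)$ and $s_{2j}(T)$ are at most $\min\{1,s_j(T_1)+s_j(T-T_1)\}$. Their $p$-th powers are therefore at most $4s_j(T_1)^2+(2s_j(T-T_1))^p$. Hölder's inequality now yields

$$\|F\|_F^2\le\|T\|_p^p\le8\|T_1\|_F^2+2k .\qquad∎$$

**Lemma 3.** There is an absolute constant $c$ with the following property. Let $r\ge1$ and $\varepsilon\in(0,1]$. Let $\Omega$ have $\ell\ge cr/\varepsilon^2$ columns of independent $\mathcal N(0,1/\ell)$ entries. For a fixed matrix $Q$, each statement below holds with probability at least $1-e^{-r}$.

(a) $\big|\,\|Q\Omega\|_F^2-\|Q\|_F^2\,\big|\le\varepsilon\|Q\|_F^2$.

(b) If $\|Q\|\le1$ and $\|Q\|_F^2\le r$, then $\|Q\Omega\Omega^\top Q^\top-QQ^\top\|\le\varepsilon$.

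*Proof.* The ratio $\|Q\Omega\|_F^2/\|Q\|_F^2$ is a convex combination of normalized chi-square variables with $\ell$ degrees of freedom. By Jensen's inequality it obeys their Chernoff bound $2e^{-\ell\varepsilon^2/8}$, which gives (a).

For (b) we use Theorem 9 of Koltchinskii and Lounici (2017). It states that, for $r\ge1$, the sample covariance of $\ell$ independent $\mathcal N(0,\Sigma)$ vectors satisfies

$$\|\widehat\Sigma-\Sigma\|\le C'\|\Sigma\|\max\big\{\sqrt{d/\ell},\ d/\ell,\ \sqrt{r/\ell},\ r/\ell\big\},\qquad d=\operatorname{tr}\Sigma/\|\Sigma\|,$$

with probability at least $1-e^{-r}$, where $C'$ is absolute. Apply it to $\Sigma=QQ^\top$. ∎

**Lemma 4.** Let $c_0=\lceil200c\rceil$, let $\kappa\ge1$ be an integer, and let $\Omega$ have $\ell=c_0\kappa$ columns. For a fixed $Q$ put $X=Q\Omega$ and $\beta=\kappa^{-1}\sum_{j>\kappa}\mu_j(QQ^\top)$. With probability at least $1-2e^{-\kappa}$:

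(a) $\pm(XX^\top-QQ^\top)\preceq0.1\,(QQ^\top+\beta I)$;

(b) $\beta\le2(c_0+2)\,\mu_\kappa(XX^\top)$.

*Proof.* The matrix $(QQ^\top+\beta I)^{-1/2}Q$ has norm at most $1$ and squared Frobenius norm at most $2\kappa$. If $\beta=0$, we invert on the range of $Q$. Lemma 3(b) with $r=2\kappa$ and $\varepsilon=0.1$ gives (a).

Let $P$ project onto the top $\kappa$ eigenvectors of $QQ^\top$, and put $z=\mu_\kappa(XX^\top)$. Lemma 3(a) gives $\|(I-P)X\|_F^2\ge0.9\kappa\beta$. By (a), $0.9\mu_{\kappa+1}(QQ^\top)\le z+0.1\beta$, and hence

$$\|(I-P)X\|^2\le1.1\mu_{\kappa+1}(QQ^\top)+0.1\beta\le2z+0.3\beta .$$

The matrix $(I-P)X$ has at most $\ell$ nonzero singular values, and those after the $\kappa$-th are at most $\sqrt z$. Therefore $0.9\kappa\beta\le\kappa(2z+0.3\beta)+c_0\kappa z$, which implies (b). ∎

## C Analysis of a Round

A *life* of a level is a period from its initialization to its next reset, or to the end of the round. A firing at level $j'$ ends the lives of exactly the levels $j\ge j'$. The output filter has one life per round.

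**Lemma 5.** The following hold deterministically.

(a) During one life, a filter receives at most one block per task, and its input $A$ satisfies $AA^\top\preceq G$.

(b) In one round, level $j$ fires at most $2^{j+1}$ times without aborting, and has at most $2^{j+2}$ lives.

*Proof.* (a) Once a block reaches level $j$, either the processing of the task ends or a level $j'\le j$ fires. The latter ends the life. This proves the first claim.

Split multiplies columns by an orthogonal matrix, and firing only moves columns. Consider $S,S_0,\dots,S_J$, the block in transit, and all blocks delivered to the output filter. Their covariances always sum to that of the tasks given to the round, which is at most $G$. During a life of level $j$, nothing that has reached this level returns to the gate or to a higher level. Its input covariance is therefore part of that sum. The same argument applies to the output filter.

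(b) Let $\mathcal V^\circ$ be the gate subspace when a life of level $j$ begins. All higher levels are empty at that moment, and every block that later leaves the gate is orthogonal to $\mathcal V^\circ$. Thus the range of $X_j$ stays orthogonal to $\mathcal V^\circ$. If the level fires, then before the gate is updated,

$$\dim(\mathcal X\cap\mathcal V^\perp)\ge k_j-(\dim\mathcal V-\dim\mathcal V^\circ).$$

After the update, $\dim\mathcal V\ge\dim\mathcal V^\circ+k_j$. Without an abort this can happen at most $2k/k_j\le2^{j+1}$ times. The number of lives is at most $1+\sum_{j'\le j}2^{j'+1}\le2^{j+2}$. ∎

Since $2^J<2k$, a round has at most $8k$ repeated traversals and at most $17k$ lives.

**The Good Event.** We require the following for every life up to task $t$ and every prefix $A$ of its input.

- For level $j$, Lemma 4 holds with $\kappa=\kappa_j$, both for $Q=AF$ and for $Q=F$.
- For the output filter, both parts of Lemma 3 hold for $Q=F$, with $r=4c_2pk$ and $\varepsilon=\eta/6$.

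**Lemma 6.** The good event has probability at least $1-\delta_t$.

*Proof.* Assign an independent Gaussian array in advance to each triple consisting of a round number, a filter, and a life number. Fix one triple and condition on all other arrays. This determines whether the life begins, and the state when it does.

Suppose the life belongs to level $j$. Starting from that state, run only the gate and the levels above $j$ through task $t$, stopping if they abort. Record the blocks that would reach level $j$. This sequence does not depend on the fixed triple's array.

The actual input of the life is a prefix of this sequence. Indeed, the levels $j'\le j$ and the output filter affect the gate or the higher levels only by firing or aborting, and either action ends the life. For the output filter, use the same argument with all levels running.

The recorded sequence has at most $t$ prefixes. Each violates its requirements with probability at most $4e^{-u}$. There are at most $17kt$ triples, and $u\ge k/\log_2(4k)$. A union bound completes the proof. ∎

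We assume the good event from now on.

**Lemma 7.** During any life of level $j$, $\dim\mathcal V_j\le2k_j$. The covariance $D$ of all blocks emitted in that life satisfies $\mathrm{top}_k(D)\le12c_1^3k\lambda_j$.

*Proof.* Consider the first $i$ blocks of the life, and suppose none caused the level to fire. Let $C_i$ be their covariance and $X$ the current value of $X_j$. Since $\mu_{\kappa_j}(XX^\top)\le\lambda_j$, Lemma 4(b) for $Q=AF$ gives $\beta\le2(c_0+2)\lambda_j$. Lemma 2 gives

$$AFF^\top A^\top\preceq C_i\preceq2AFF^\top A^\top+\lambda_jI .$$

Combining these with Lemma 4(a),

$$c_1^{-1}(C_i+\lambda_jI)\preceq XX^\top+\lambda_jI\preceq c_1(C_i+\lambda_jI).\tag{9}$$

In particular, $\mu_{k_j}(C_i)+\lambda_j\le2c_1\lambda_j$.

*Dimension.* The matrices $C_i$ increase with $i$. By (9), every vector $x$ added to $\mathcal V_j$ so far satisfies

$$x^\top(C_i+\lambda_jI)^{-1}x\le\frac1{4c_1\lambda_j}.$$

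If $P$ projects onto the top $k_j$ eigenvectors of $C_i$, this forces $\|(I-P)x\|^2\le\frac12$. The added vectors are orthonormal and $\operatorname{tr}P\le k_j$, so there are at most $2k_j$ of them.

*Mass orthogonal to the subspace.* Write $\mathcal V^{(i)}$ for $\mathcal V_j$ after block $i$, and put $z=4c_1^3\lambda_j$. When step 3(c) ends, (9) shows that every unit $x\perp\mathcal V^{(i)}$ has $x^\top(C_i+\lambda_jI)^{-1}x>1/z$. Consequently,

$$0\preceq R\preceq C_i\ \text{ and }\ \operatorname{range}(R)\perp\mathcal V^{(i)}\quad\Longrightarrow\quad\|R\|\le z.\tag{10}$$

To see this, let $(\sigma,x)$ be a top eigenpair of $R\ne0$. Then $\sigma xx^\top\preceq C_i+\lambda_jI$, so $\sigma\,x^\top(C_i+\lambda_jI)^{-1}x\le1$.

*Emitted mass.* Let $D_i\preceq C_i$ be the covariance emitted through block $i$. We show by induction that $D_i=R_i+U_i$, where both terms are positive semidefinite and

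$$\operatorname{range}(R_i)\perp\mathcal V^{(i)},\qquad \operatorname{tr}U_i\le z\dim\mathcal V^{(i)}.$$

Start with $R_0=U_0=0$. Given $R_{i-1}$, let $(\Psi_1,\Psi_2)=\mathrm{Split}(\mathcal V^{(i)},R_{i-1}^{1/2})$. The matrix $\Psi_1$ has at most $\dim\mathcal V^{(i)}-\dim\mathcal V^{(i-1)}$ columns. By (10) at time $i-1$, each has squared norm at most $z$. If $A'$ is the newly emitted block, set

$$U_i=U_{i-1}+\Psi_1\Psi_1^\top,\qquad R_i=\Psi_2\Psi_2^\top+A'A'^\top .$$

This completes the induction. Applying (10) once more gives $\mathrm{top}_k(D_i)\le kz+2k_jz\le3kz$. ∎

**Lemma 8.** A round with $\lambda\ge c_2p^2\xi$ does not abort up to task $t$.

*Proof.* Every filter has scale at least $\lambda/p\ge p\xi$. By Lemma 5(a), the last claim of Lemma 2 applies to all of them.

Suppose level $j$ fires, and let $A$ be the input of its current life. If $j<J$, all of $A$ was emitted by level $j+1$. Lemmas 5(b) and 7 give

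$$\mathrm{top}_k(A_-A_-^\top)\le2^{j+3}\cdot12c_1^3k\lambda_{j+1}=384\,c_1^3\,2^jk\lambda_j .$$

If $j=J$, then $k_J=1$ and the level did not fire on $A_-$. By (9), $\|A_-\|^2\le2c_1\lambda_J$, so the same bound holds.

In both cases, Lemma 2 yields $\|F\|_F^2\le1600c_1^32^jpk$. Apply Lemma 4(a) to $Q=F$ and use $\kappa_j\ge k/2^j$:

$$\|F\Omega\|^2\le1.1+0.1\,\|F\|_F^2/\kappa_j\le c_2\,p\,4^j .$$

Now let $P$ project onto the top $k$ eigenvectors of $G$. Since $AA^\top\preceq G$, we have $\|(I-P)A\|^2\le\xi$. Hence

$$\|(I-P)X_j\|^2\le c_2\,p\,\xi\,4^j\le\lambda_j/2 .$$

Each unit $x\in\mathcal X$ equals $X_jw$ for some $w$ with $\|w\|^2\le1/\lambda_j$. It follows that $\|Px\|^2\ge\frac12$. The gate subspace therefore has an orthonormal basis of vectors with this property, and $\dim\mathcal V\le2k$. Step 3(b) does not abort.

Finally, level $0$ has at most four lives. By Lemma 7, the input of the output filter has $\mathrm{top}_k(AA^\top)\le48c_1^3k\lambda$. Lemma 2 gives $\|F\|_F^2\le c_2pk$, and Lemma 3(a) gives $\|F\Omega\|_F^2\le2c_2pk$. Step 4 does not abort. ∎

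**Lemma 9.** Suppose Algorithm 1 returns $N$, for any $\lambda>0$. Let $H$ collect the tasks completed in this round. Then $N=H\Phi$ for some $\Phi$ with $\|\Phi\|\le1$, and

$$HH^\top-NN^\top\preceq\frac\eta2HH^\top+\frac{3\lambda}{\eta}I .$$

*Proof.* Let $A$ be the input of the output filter, and put $\varepsilon=\eta/6$. The test in step 4 was passed, so Lemma 3(a) gives $\|F\|_F^2\le4c_2pk$. By Lemma 3(b), $\Psi=F\Omega/\sqrt{1+\varepsilon}$ satisfies

$$\|\Psi\|\le1,\qquad(1+\varepsilon)\Psi\Psi^\top\succeq FF^\top-\varepsilon I .$$

Lemma 2 gives $\|A(I-F)\|^2\le\lambda/2$. The inequality $\|a-b\|^2\ge(1-\varepsilon)\|a\|^2-\|b\|^2/\varepsilon$ then implies

$$AFF^\top A^\top\succeq(1-\varepsilon)AA^\top-\frac{\lambda}{2\varepsilon}I .$$

Combining the two displays,

$$A(I-\Psi\Psi^\top)A^\top\preceq3\varepsilon AA^\top+\frac{\lambda}{2\varepsilon}I .$$

We have $[S,S_0,\dots,S_J,A]=HQ$ for an orthogonal $Q$, so $N=HQ\operatorname{diag}(I,\Psi)$. The left side of the last display equals $HH^\top-NN^\top$, and $AA^\top\preceq HH^\top$. ∎

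## D Proofs of the Main Results

**Proof of Theorem 1.** We work on the good event, which involves only the features and the Gaussian arrays.

*Memory.* Between tasks, the gate has dimension at most $2k$. By Lemma 7, level $j$ stores $O(p\kappa_j)$ columns, and $\sum_j\kappa_j=O(k)$. The output filter stores $O(p^2k/\eta^2)$ columns. The matrices $O,N$ and the LoRanPAC factors fit within the same bound. A column with its label has $E+c_t$ entries.

*Validity.* By Lemma 9, each round multiplies its tasks on the right by a contraction. So does Trunc. Hence $\|\Phi_t\|\le1$, and every matrix passed to Trunc has covariance at most $G$. In particular, all truncation errors $e,e'$ are at most $\mu_{k+1}\le\xi$.

Let $\lambda$ be the current threshold. Because of the update $\lambda\leftarrow2\lambda+e$, the thresholds of all rounds sum to at most $2\lambda$, and the errors $e$ sum to at most $\lambda$.

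Each task is either completed within a round or passed unchanged to Trunc. Put $D=G-\bar H_t\bar H_t^\top$ for the summary in step 3 of Algorithm 2. Summing Lemma 9 over the rounds and adding the truncation errors gives

$$D\preceq\frac\eta2(\bar H_t\bar H_t^\top+D)+\Big(\frac{6\lambda}\eta+\lambda+e'\Big)I .$$

Since $\eta\le\frac12$, rearranging yields

$$D\preceq\eta\bar H_t\bar H_t^\top+\frac{13(\lambda+e')}{\eta}I,$$

which is (4).

*Size of $\rho_t$.* By Lemma 8, the threshold is updated only when it is zero or less than $c_2p^2\xi$. Thus $\lambda\le(2c_2p^2+1)\xi$, and step 3 produces $\rho_t\le Cp^2\xi/\eta^2$.

*Step 4.* The matrix $\widetilde U_t\widetilde\Sigma_t$ is also $H_{1:t}$ times a contraction. Lemma 1 of Peng et al. (2025) states that $G-\widetilde U_t\widetilde\Sigma_t^2\widetilde U_t^\top$ is the sum of the discarded parts of the matrices $B_iB_i^\top$. It is therefore at most $a_tI$, so this summary satisfies (4) with $\rho_t=a_t/\eta$. Taking the smaller value gives (7). ∎

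For the next two proofs we drop the subscripts $t$ and $1{:}t$. Put $\Gamma=\bar H\bar H^\top+\rho I$ and $\Delta=\widehat W-W^*$. The classifier $\widehat W$ minimizes the quadratic

$$f(W)=\|(WH-Y)\Phi\|_F^2+\rho\|W\|_F^2 .$$

Expanding around the minimizer,

$$f(\widehat W)+\|\Delta\Gamma^{1/2}\|_F^2=f(W^*)=\|\mathcal E\Phi\|_F^2+\rho\|W^*\|_F^2.\tag{11}$$

**Proof of Theorem 2.** Let $R=(I-\Phi\Phi^\top)^{1/2}$. Property (4) gives $HR^2H^\top\preceq\eta\Gamma$. Since $\widehat WH-Y=\Delta H-\mathcal E$,

$$\|(\widehat WH-Y)R\|_F^2\le\frac{\|\Delta HR\|_F^2}\eta+\frac{\|\mathcal ER\|_F^2}{1-\eta}\le\|\Delta\Gamma^{1/2}\|_F^2+\frac{\|\mathcal ER\|_F^2}{1-\eta}.$$

Add $f(\widehat W)$ to both sides and apply (11). The claim follows because $\|Z\Phi\|_F^2+\|ZR\|_F^2=\|Z\|_F^2$ for every $Z$. ∎

**Proof of Theorem 3.** The test MSE is at most $2\operatorname{tr}(\Delta\Lambda\Delta^\top)+2\,\mathbb E\|\epsilon\|^2$, and

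$$\operatorname{tr}(\Delta\Lambda\Delta^\top)\le\frac1M\|\Delta H\|_F^2+\chi\|\Delta\|_F^2 .$$

By (4), $G+\rho I\preceq\frac32\Gamma$. Together with (11), this gives

$$\|\Delta H\|_F^2\le\tfrac32\big(\|\mathcal E\Phi\|_F^2+\rho\|W^*\|_F^2\big).$$

Next, $\Delta=-\rho W^*\Gamma^{-1}+\mathcal E\Phi\bar H^\top\Gamma^{-1}$. As $\bar H$ has at most $k$ columns,

$$\|\bar H^\top\Gamma^{-1}\|^2\le\frac1{\mu_k(\bar H\bar H^\top)+\rho}\le\frac{3}{2(\mu_k+\rho)} .$$

Therefore $\|\Delta\|_F^2\le2\|W^*\|_F^2+3\|\mathcal E\Phi\|_F^2/(\mu_k+\rho)$. Substituting proves the stated inequality. The bounds on $\|\mathcal E\Phi\|_F^2$ follow from $\|\Phi\|\le1$ and $\|\Phi\|_F^2\le k$. ∎

**Proof of Corollary 1.** Since $\alpha p\ge2$,

$$\frac1k\sum_{j>k}j^{-\alpha p}\le\frac{k^{-\alpha p}}{\alpha p-1}\le k^{-\alpha p}.$$

Thus $\xi\le\mu k^{-\alpha}$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Put $z=Cp^2/\eta^2>1$, so that $d_p(\rho)\le kz^{-p}$. Since $(k+1)\min\{1,\mu_{k+1}/\rho\}^p\le d_p(\rho)$, we have $\mu_{k+1}\le\rho/z$. It follows that

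$$\frac1k\sum_{j>k}\mu_j^p\le\frac{\rho^pd_p(\rho)}k\le(\rho/z)^p .$$

Hence $\xi\le\rho/z$, and (7) gives $\rho_t\le\rho$. Apply Theorem 2 with $W^*$ equal to the exact ridge solution. ∎
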